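# The Cost in Tests of Greedy Active Testing for Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Active testing classifies a signal by observing, at each step, the feature of largest conditional mutual entropy. We determine how many tests this rule can waste, for two equally likely nondegenerate Gaussian classes and the dictionary of all linear features. Fix $0<\gamma<1$, and suppose that some strategy reaches error probability $\varepsilon=e^{-L}$ with $m>2/\gamma$ tests, where $L$ is large. In the worst case, the number of greedy tests needed to reach error $\varepsilon^\gamma$ is of order $L/\log(1+L/m)$. The constant is $2\gamma$ when $m$ and $L/m$ tend to infinity. If stopping rules are allowed and tests are counted in the mean, the order is $L/\log(1+\log(1+L/m))$. The upper bounds hold for all means, covariances and adaptive competitors. The lower bounds use centered classes and a fixed schedule; in particular, three fixed features can outperform any prescribed number of greedy ones. We also find the orders for the Hellinger and Gini criteria, and give a rule that needs only $O(m)$ tests in both senses.**

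*Keywords*— **active testing, greedy algorithm, mutual entropy, Hellinger divergence, Gini index, Gaussian classes, error probability, sequential testing, lower bounds.**

## I. Introduction

When the features of a high-dimensional signal are costly to measure, it is natural to choose each one in the light of those already seen. Planning a whole decision tree is rarely feasible. One therefore fixes a measure of uncertainty about the class and takes the test that reduces it most [DeG62]. Common measures are the entropy [GJ96], the Gini index [BFOS84] and the Hellinger criterion [Li99].

Gribonval [Gri00] described the entropy rule for two Gaussian classes with a common covariance or a common mean. With a common mean, it observes eigenvectors of $\Sigma_0^{-1}\Sigma_1$ in an order that depends on the signal. In his experiment with two noises, it prefers the frequencies likely to carry the least energy, and it estimates the posterior faster than a fixed schedule. He gave no bound on the probability of error, and he left open the design of a stopping rule that would exploit the observed gain.

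Greedy information maximization is known to be suboptimal in general. For repeatable experiments, Chernoff [Che59] showed that a sequential test should maximize the divergence of the likelier hypothesis from the other one. Near certainty, mutual entropy maximizes the opposite divergence [Gri00, Lemma 8]; see [NJ12] for a corrected criterion. With a fixed number of repeatable experiments, adaptivity does not improve the error exponent [Hay09], [NAV13]. Bad instances with many hypotheses appear in [GKR10], and guarantees for conditionally independent tests under a separability condition in [CHKK15]. For Gaussian signals, [LCS12] and [BPX14] study greedy measurements aimed at reconstruction. To our knowledge, none of these works determines what the rule costs in the setting of [Gri00], where tests may be correlated and each direction can be used only once.

We determine this cost up to constant factors, uniformly in the dimension. Suppose that the classes are equally likely and that a competitor reaches error $e^{-L}$ with $m$ linear tests. Table I gives the worst-case number of tests needed to reach error $e^{-\gamma L}$, for fixed $\gamma\in(0,1)$, $m>2/\gamma$ and $L$ large. In the last column, both the competitor and the rule may stop at a random time.

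| Selection rule | Fixed number of tests | Mean number of tests |
|---|---|---|
| Gini | $m+L$ | $m+L$ |
| Mutual entropy | $L/\log(1+L/m)$ | $L/\log(1+\log(1+L/m))$ |
| Hellinger | $m$ | $L/\log(1+L/m)$ |
| Alternating rule | $m$ | $m$ |

TABLE I. Exact worst-case orders. The constants depend only on $\gamma$.

The first column ranks the three criteria as Kearns and Mansour [KM99] did in their upper bounds on the size of decision trees under a weak learning assumption. Here the ranking is established by matching lower bounds. The second column shows that no stopping rule can repair the worst case of the entropy rule.

Section II defines the selection rules. Section III states the theorems and the two lemmas behind the upper bounds. Section IV returns to the noises of [Gri00] and constructs the hard examples. All proofs are in the appendix.

## II. Greedy Feature Selection

The class $Y$ is uniform on $\{0,1\}$. Given $Y=y$, the signal $X\in\mathbb R^N$ has law $\mathcal N(\mu_y,\Sigma_y)$, with $\Sigma_y$ of full rank. We write $\mathbb P_y,\mathbb E_y$ under class $y$, and $\mathbb P,\mathbb E$ under the mixture. Logarithms are natural.

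A *strategy* observes features $\langle X,g_1\rangle,\langle X,g_2\rangle,\dots$, where each unit vector $g_t$ is a measurable function of the earlier observations. Let $\mathcal F_t$ be the information after $t$ tests, and put

$$q_t=\mathbb P(Y=1\mid\mathcal F_t),\qquad \pi_t=\min(q_t,1-q_t),\qquad \ell_t=\log\frac{q_t}{1-q_t}.$$

The best decision at a stopping time $\tau$ has error probability $\mathbb E\pi_\tau$.

The *greedy rule* for a criterion $\varphi$ chooses $g_{t+1}$ to minimize $\mathbb E[\varphi(q_{t+1})\mid\mathcal F_t]$, with any measurable tie-breaking. We consider three criteria and attach a function $\psi$ to each.

| Criterion | $\varphi(q)$ | $\psi(u)$ |
|---|---|---|
| Gini | $q(1-q)$ | $\min(u,1)$ |
| Entropy | $-q\log q-(1-q)\log(1-q)$ | $\log(1+u)$ |
| Hellinger | $\sqrt{q(1-q)}$ | $u$ |

The entropy rule produces exactly the adaptive feature sequences of [Gri00], with the whole unit sphere as dictionary.

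*Definition 1:* For a given rule and pair of classes, $M(\alpha)$ is the least $t$ such that $\mathbb E\pi_t\le\alpha$. Likewise, $S(\alpha)$ is the infimum of $\mathbb E\tau$ over the stopping times with $\mathbb E\pi_\tau\le\alpha$.

For two laws with densities $p_0,p_1$, let

$$c_s=-\log\int p_0^{1-s}p_1^s,\qquad b=c_{1/2},\qquad D=\int p_0\log\frac{p_0}{p_1},\qquad D'=\int p_1\log\frac{p_1}{p_0}.$$

Thus $b$ is the Bhattacharyya distance, and $D,D'$ are the two Kullback–Leibler divergences.

Given $\mathcal F_t$, the two classes are nondegenerate Gaussian laws on a common affine subspace. After an affine change of variable, a new feature has laws $\mathcal N(0,1)$ and $\mathcal N(\eta,\lambda)$. We call it a *test of type $(\eta,\lambda)$*. Whenever we discuss a single step, **we name the classes so that $q_t\le1/2$**.

Let $b_t^*$ and $D_t^*$ be the largest values of $b$ and $D$ among the tests available at time $t$. These maxima exist by compactness, and they vanish once $X$ is known. The Hellinger rule selects a test attaining $b_t^*$, because

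$$\mathbb E\big[q_{t+1}^s(1-q_{t+1})^{1-s}\mid\mathcal F_t\big]=q_t^s(1-q_t)^{1-s}e^{-c_s}.\tag{1}$$

*Definition 2:* The *alternating rule* selects a test attaining $b_t^*$ when $t$ is even. When $t$ is odd it selects a test attaining $D_t^*$, which is Chernoff's choice [Che59].

## III. Number of Tests for Gaussian Classes

Throughout, $0<\gamma<1$ is fixed, $m\ge1$ is an integer, and $\varepsilon=e^{-L}$ with $L\ge L_0$. The positive constants $L_0,c,K$ depend only on $\gamma$, and $c,K$ may change from line to line.

We begin with a fixed number of tests.

*Theorem 1:* Consider the greedy rule for any of the three criteria.

(a) For every pair of Gaussian classes on which some strategy with $m$ tests has error at most $\varepsilon$,
$$M(\varepsilon^\gamma)\le K\,\frac{L}{\psi(L/m)}.$$

(b) If $m>2/\gamma$, there are centered classes on which $m$ fixed features have error at most $\varepsilon$, while
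$$M(\varepsilon^\gamma)\ge c\,\frac{L}{\psi(L/m)}.$$

(c) For the entropy rule, as $L/m\to\infty$, one may take $K=2\gamma+o(1)$ in (a) and $c=2\gamma-4/m-o(1)$ in (b).

*Remark 1:* Take $m=3$ and $\gamma=3/4$. For every $t$, there are centered classes on which three fixed features have error at most $\varepsilon$, while $t$ steps of the entropy rule leave an error above $\varepsilon^{3/4}$. These three features are the first ones chosen by the passive algorithm of [Gri00, Section IV-B].

The next theorem allows every stopping rule.

*Theorem 2:* Consider the greedy rule for any of the three criteria.

(a) For every pair of Gaussian classes on which some strategy with a stopping rule has error at most $\varepsilon$ and uses at most $m$ tests in the mean,
$$S(\varepsilon^\gamma)\le K\,\frac{L}{\psi(\log(1+L/m))}.$$

(b) If $m\ge3$, there are centered classes on which a fixed sequence of features with a stopping rule meets these two requirements, while
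$$S(\varepsilon^\gamma)\ge c\,\frac{L}{\psi(\log(1+L/m))}.$$

*Remark 2:* Where a fixed schedule needs at most three tests in the mean, the entropy rule can therefore need on the order of $\log(1/\varepsilon)/\log\log\log(1/\varepsilon)$. On the other hand, when $L=O(m)$, all three rules lose at most a constant factor.

Both losses can be removed without looking ahead.

*Theorem 3:* The alternating rule satisfies $M(\varepsilon^\gamma)\le Km$ under the hypothesis of Theorem 1(a), and $S(\varepsilon^\gamma)\le Km$ under that of Theorem 2(a). Conversely, there are centered classes on which $m$ fixed features have error at most $\varepsilon$ and every strategy has $M(\varepsilon^\gamma)\ge S(\varepsilon^\gamma)\ge cm$.

The upper bounds rest on two lemmas. The first says that when no single test is useful, no short strategy is useful.

*Lemma 1:* For any two Gaussian classes, the two laws of the observations of any strategy with $m$ tests satisfy
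$$b\le(2m+1)\,b_0^*,\qquad D\le(2m+1)\,D_0^*.$$

The second measures how much of the best available test a greedy step retains.

*Lemma 2:* The test selected by the greedy rule at time $t$ satisfies $b\ge c\,\psi(b_t^*)$, with $c$ absolute. For the entropy rule it also satisfies
$$D'\ge \tfrac12\,b_t^*-\log4.\tag{2}$$

## IV. Examples

### A. Low-frequency and high-frequency noises

In the experiment of [Gri00], the eigenvalues are $6.25$ and $1/6.25$. Once a class is very likely, the entropy rule measures the frequencies where that class has little energy. Such a test has $D'\approx1.71$ and $D\approx0.50$. For the energetic frequencies the two values are exchanged.

When the current belief is correct, the log-odds move in its favor at mean rate $D$. The preferred frequencies thus confirm a correct belief about $3.4$ times more slowly than the others. Our examples amplify this mismatch.

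### B. Decoy features

From now on in this section, the classes are centered, $\Sigma_0=I$, and $\Sigma_1$ is diagonal with no eigenvalue equal to $1$. For the entropy, the following lemma is contained in Theorem 2 and Lemmas 1 and 5 of [Gri00].

*Lemma 3:* For each criterion, the expected reduction of $\varphi$ by a test of type $(0,\lambda)$ is strictly decreasing in $\lambda$ on $(0,1]$ and strictly increasing on $[1,\infty)$. Up to features already observed, the greedy rule selects an eigenvector for the largest or the smallest remaining eigenvalue.

A test of type $(0,e^{-2a})$ has $b\approx a/2$. Once the posterior is sufficiently unbalanced, a far weaker test is preferred to it.

*Lemma 4:* Fix $\delta>0$. For the entropy, let $\lambda=a\log a$. For the Gini index, let $\lambda>1$ be a constant with $(1+\delta)\big(1-\frac2{\lambda-1}\big)>1$. If $a$ is large enough, then at every posterior $q\le e^{-(1+\delta)a}$ the type $(0,\lambda)$ is strictly preferred to the type $(0,e^{-2a})$.

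We call the eigenvectors of eigenvalue $\lambda$ *decoys*.

### C. The two hard spectra

Put $u=L/m$ and $n=\lceil L\rceil$, and suppose that $u$ is large.

*Example 1 (fixed number of tests):* Define $a>1$ by $a-1-\frac12\log a=u$, so that $a\sim u$. The spectrum of $\Sigma_1$ consists of $m$ copies of $e^{-2a}$ and $n$ copies of the value $\lambda$ of Lemma 4.

Here one misleading observation sends the rule to the decoys, which are slow to correct it. This event is rare, but it is much more likely than an error of the passive schedule.

*Example 2 (mean number of tests):* Let $a=2\log u$ and $k=\lfloor(m-1)/2\rfloor$. The spectrum consists of $k$ copies of $e^{-2a}=u^{-4}$, $k$ copies of $u^{12}$, and $n$ copies of
$$\lambda=300\ \text{(Gini)},\qquad \lambda=a\log a\ \text{(entropy)},\qquad \lambda=u^5\ \text{(Hellinger)}.$$

Under class $0$, the rule typically guesses the class after one test. It then postpones the features of eigenvalue $u^{-4}$, which would confirm the guess at once.

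## V. Conclusion

For two equally likely Gaussian classes and unrestricted linear features, the mutual entropy rule can be slower than a fixed schedule by an unbounded factor, whatever stopping rule is attached to it. Table I gives the exact order of the loss. Alternating two classical one-step choices reduces it to a constant.

Our upper bounds give up an arbitrarily small fraction of the error exponent, and we have not proved them for $\gamma=1$. We have not determined the leading constant in Theorem 2. Lemma 1 uses the whole sphere, so the upper bounds make no claim about smaller dictionaries.

# Appendix

## I. Elementary estimates

For two laws, let $\omega=\int\min(p_0,p_1)$. Under a prior $q$, every decision errs with probability at least $\min(q,1-q)\,\omega$. For $q=1/2$ the Bayes error is $\omega/2$. We use the standard inequalities

$$\tfrac12e^{-2b}\le\omega\le e^{-c_s},\qquad D,D'\ge2b,\tag{3}$$

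and, for every event $A$, the following consequence of data processing:

$$D\ge P_0(A)\log\frac1{P_1(A)}-\log2.\tag{4}$$

All three criteria satisfy $\frac12\min(q,1-q)\le\varphi(q)\le2\sqrt{q(1-q)}$. By (1) and (3), a test performed at $q=1/2$ leaves an expected value of $\varphi$ between $e^{-2b}/8$ and $e^{-b}$. Hence

$$\text{at }q=\tfrac12,\text{ a test of distance }b_1\text{ is preferred to one of distance }b_2\text{ if }b_1>2b_2+\log8.\tag{5}$$

For a test of type $(\eta,\lambda)$, direct integration gives

$$c_s=\frac12\log\frac{s+(1-s)\lambda}{\lambda^{1-s}}+\frac{s(1-s)\eta^2}{2(s+(1-s)\lambda)},\qquad D'=\frac{\lambda-1-\log\lambda+\eta^2}2.\tag{6}$$

If $\eta=0$, then $b=\frac14|\log\lambda|+O(1)$. In that case, with $\xi$ standard normal, the log-likelihood ratio $Z=\log(p_1/p_0)$ is

$$Z=\tfrac12(\lambda-1)\xi^2-\tfrac12\log\lambda\ \text{ under class }1,\qquad Z=\tfrac12(1-\lambda^{-1})\xi^2-\tfrac12\log\lambda\ \text{ under class }0.\tag{7}$$

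*Lemma 5:* Every test of type $(\eta,\lambda)$ has the following properties.

(i) For $\frac12\le s<1$, we have $c_s\ge\frac s2\log(1+D')-K_s$, where $K_s$ depends only on $s$.

(ii) There are absolute constants $\beta,K>0$ such that $b\le\beta$ implies $\int(p_1-p_0)^2(p_0^{-1}+p_1^{-1})\le Kb$.

(iii) We have $b\ge c\log(1+\max(D,D'))$, with $c$ absolute.

*Proof.* (i) Write (6) as $c_s=\frac12\log A+v$, with $A\ge1$ and $v\ge0$. Since $A\ge(1-s)\lambda^s$ and $A\ge s\lambda^{s-1}$, both $\lambda$ and $-\log\lambda$ are at most $K_sA^{1/s}$. Also $\eta^2\le K_s(1+\lambda)v$. After enlarging $K_s$,
$$1+D'\le K_sA^{1/s}(1+v)\le K_se^{2c_s/s}.$$

(ii) By (6), $b\to0$ forces $(\eta,\lambda)\to(0,1)$, and there $b$ is of order $\eta^2+(\lambda-1)^2$. Near that point,
$$\int\frac{(p_1-p_0)^2}{p_0}=\frac{e^{\eta^2/(2-\lambda)}}{\sqrt{\lambda(2-\lambda)}}-1=O\big(\eta^2+(\lambda-1)^2\big).$$
Exchanging the classes bounds the other integral.

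(iii) If $b\le\beta$, use (ii) and the bound of the Kullback–Leibler divergence by the $\chi^2$ divergence. If $b>\beta$, use (i) with $s=1/2$, for both orders of the classes. □

## II. Proof of Lemma 1

The role of the extreme eigenvalues is classical for fixed features [KS67]. To handle adaptive ones, we apply interlacing to the part of the signal that remains unobserved.

Let $\Delta$ stand for $b$ or $D$, and let $\Delta^*$ be its largest value on one feature. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_1$, and put $\mu=\mu_1-\mu_0$. For the whole signal,

$$\Delta(X)=\mu^TA^{-1}\mu+\sum_{k=1}^Nf(\lambda_k).\tag{8}$$

Here $A=4(\Sigma_0+\Sigma_1)$ for $b$, and $A=2\Sigma_1$ for $D$. The number $f(\lambda)\ge0$ is the value of $\Delta$ on the type $(0,\lambda)$. It decreases on $(0,1]$ and increases on $[1,\infty)$.

Each of the $N+1$ terms of (8) is at most $\Delta^*$, as one sees by testing the direction $A^{-1}\mu$ or an eigenvector. If $N\le2m$, data processing finishes the proof.

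Suppose that $N>2m$, and let $T$ be the observations of the strategy. We may assume that its $m$ features are always linearly independent. Indeed, a redundant feature can be replaced by a new one whose value the strategy ignores.

Given $T$, the classes are Gaussian on an affine subspace whose direction $W$ has codimension $m$. Their precision forms are the restrictions of $\Sigma_0^{-1}$ and $\Sigma_1^{-1}$ to $W$. Apply the minimax principle to $x^T\Sigma_0^{-1}x/x^T\Sigma_1^{-1}x$. The eigenvalues of the conditional pair then satisfy
$$\lambda_j\ge\lambda_j'\ge\lambda_{j+m},\qquad1\le j\le N-m.$$

For $m<k\le N-m$, assign to $k$ the index $j=k-m$ if $\lambda_k\ge1$, and $j=k$ otherwise. This map is injective, and $f(\lambda'_j)\ge f(\lambda_k)$. So for every value of $T$, the conditional divergence is at least
$$R=\sum_{m<k\le N-m}f(\lambda_k).$$

For $D$, the chain rule gives $D(X)\ge D(T)+R$. For $b$, disintegration gives
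$$e^{-b(X)}=\int e^{-b(X\mid T)}\sqrt{dP_0^T\,dP_1^T}\le e^{-R-b(T)}.$$
In both cases $\Delta(T)\le\Delta(X)-R$, and the right side is a sum of $2m+1$ terms of (8). □

## III. Proof of Lemma 2

Write $q=q_t\le1/2$ and $b^*=b_t^*$. The Hellinger case follows from (1).

For a test, let $p_z=(1-z)p_0+zp_1$ and $J(z)=\int(p_1-p_0)^2/p_z$. Its Gini gain is $q^2(1-q)^2J(q)$. Its mutual entropy $I(q)$ vanishes at $0$ and $1$ and satisfies $I''=-J$, so
$$I(q)=\int_0^1\min(q,z)\,(1-\max(q,z))\,J(z)\,dz.$$
Both rules therefore maximize an average of $J$ whose weights do not depend on the test.

For every $z$, we have $J(z)\ge\int(\sqrt{p_1}-\sqrt{p_0})^2=2(1-e^{-b})$. By Lemma 5(ii), $J(z)\le Kb$ when $b\le\beta$. The selected test thus has either $b>\beta$ or $Kb\ge2(1-e^{-b^*})$. This proves

$$b\ge c\min(b^*,1)\tag{9}$$

for both rules, and settles the Gini case.

For the entropy, we prove (2) in two cases.

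*Case $q\ge e^{-b^*}$.* A test attaining $b^*$ leaves expected entropy at most $2\sqrt q\,e^{-b^*}$, so the selected test does too. The entropy dominates $\min(q,1-q)$, so by (3) the selected test leaves at least $qe^{-2b}/2$. Hence $e^{-2b}\le4e^{-b^*/2}$, and (2) follows from $D'\ge2b$.

*Case $q<e^{-b^*}$.* Every test satisfies

$$q\int p_1\log\frac{p_1}{p_q}\ \le\ I(q)\ =\ qD'-\int p_q\log\frac{p_q}{p_0}\ \le\ qD'.\tag{10}$$

For a test attaining $b^*$, we have $\int\sqrt{p_1p_q}\le e^{-b^*}+\sqrt q\le2e^{-b^*/2}$. By (3), the left side of (10) is then at least $q(b^*-\log4)$. The right side, applied to the selected test, gives $D'\ge b^*-\log4$.

Finally, (2) and Lemma 5(iii) give $b\ge c\log(1+b^*)$ for $b^*\ge6$. For $b^*<6$ this follows from (9). □

## IV. Proof of Lemmas 3 and 4

*Proof of Lemma 3.* Adding independent Gaussian noise of variance $v$ turns the type $(0,\lambda)$ into the type $(0,\frac{\lambda+v}{1+v})$. As $v$ varies, this gives every ratio strictly between $1$ and $\lambda$. The new posterior is a nondegenerate conditional average of the old one. Strict concavity of $\varphi$ gives the strict monotonicity.

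Suppose that only eigenvectors have been observed so far. A new feature is equivalent to its projection on their orthogonal complement. Its type is $(0,\lambda)$, where $\lambda$ is the Rayleigh quotient of $\Sigma_1$ at that projection. By monotonicity, an optimal quotient is extreme, so the projection is an eigenvector. Induction completes the proof. □

*Proof of Lemma 4.* Put $w=\log(1/q)\ge(1+\delta)a$.

For the entropy, the type $(0,e^{-2a})$ has $D'\le a$, so its gain is at most $qa$ by (10). The gain of the decoy is at least
$$-q\,\mathbb E_1\log\big((1-q)e^{-Z}+q\big)\ge q\big(\mathbb E_1\min(Z,w)-\log2\big).$$
By (7), $Z\ge-\frac12\log\lambda$ always. Since $\lambda/a\to\infty$, we also have $\mathbb P_1(Z\ge(1+\delta)a)\to1$. The gain is therefore at least $q(1+\delta-o(1))a$, uniformly in $q$, and this exceeds $qa$.

For the Gini index, the type $(0,e^{-2a})$ has $p_1/p_0\le e^a$, so $J(q)\le2e^a$. For the decoy, on $\{Z\ge w\}$ we have $p_q\le2qp_1$ and $p_1-p_0\ge p_1/2$. Using (7) and $\mathbb P(\xi^2\ge z)\ge ce^{-z}$,
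$$J(q)\ge\frac{\mathbb P_1(Z\ge w)}{8q}\ge c\exp\Big(w\Big(1-\frac2{\lambda-1}\Big)\Big).$$
By the choice of $\lambda$, this exceeds $2e^a$ for large $a$. □

## V. A lower bound for all strategies

We prove the last assertion of Theorem 3. Take $N=m$, centered classes, $\Sigma_0=I$ and $\Sigma_1=\lambda I$. Choose $\lambda>1$ so that the type $(0,\lambda)$ has $b=L/m$. By (3), the $m$ coordinates give error at most $\varepsilon$.

Whatever the past, every nonredundant test has type $(0,\lambda)$. Its divergence of class $0$ from class $1$ is $\frac12(\lambda^{-1}-1+\log\lambda)$. This is at most $Kb$, because both quantities are of order $(\lambda-1)^2$ near $1$ and of order $\log\lambda$ at infinity.

By the chain rule, the observations up to a stopping time $\tau$ have $D\le K(L/m)\,\mathbb E_0\tau$. If the error is at most $\varepsilon^\gamma$, then (4), applied to the event of deciding $0$, gives $D\ge\gamma L/4$ for $L\ge L_0$. Hence $\mathbb E\tau\ge\frac12\mathbb E_0\tau\ge cm$. □

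This also proves Theorems 1(b) and 2(b) when $L/m$ is bounded by a constant depending on $\gamma$, since the claimed bounds are then of order $m$.

## VI. Proof of Theorem 1

*Upper bounds.* Put $\theta=(1-\gamma)L/(12m)$. Run the greedy rule, and let $\sigma$ be the first time at which $b_t^*\le\theta$. Each earlier test is nonredundant, so $\sigma\le N$.

Run the competitor on the same signal. Conditionally on $\mathcal F_\sigma$, it is a strategy with $m$ tests for the two conditional Gaussian laws. By Lemma 1 and (3), its conditional probability of error is at least $\frac12\pi_\sigma e^{-(4m+2)\theta}$. Taking expectations,

$$\mathbb E\pi_\sigma\le2\varepsilon\,e^{(1-\gamma)L/2}\le\tfrac12\varepsilon^\gamma.\tag{11}$$

To control the paths on which $\sigma$ is large, fix $s\in[\frac12,1)$ and put
$$\Phi_t=\pi_t^s(1-\pi_t)^{1-s}=\min\big(q_t^s(1-q_t)^{1-s},\ q_t^{1-s}(1-q_t)^s\big)\ge\pi_t.$$
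By (1),

$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le e^{-c_s}\Phi_t,\tag{12}$$

where $c_s$ is that of the selected test. Suppose that $c_s\ge\kappa>0$ at all times before $\sigma$. Then $\mathbb E[\pi_t;\sigma>t]\le\frac12e^{-\kappa t}$. Since $\pi_t$ is a supermartingale, (11) gives
$$\mathbb E\pi_t\le\mathbb E\pi_{t\wedge\sigma}\le\tfrac12\varepsilon^\gamma+\tfrac12e^{-\kappa t}.$$
Therefore

$$M(\varepsilon^\gamma)\le\lceil\gamma L/\kappa\rceil.\tag{13}$$

With $s=1/2$, Lemma 2 and the concavity of $\psi$ allow $\kappa=c\,\psi(L/m)$. As $L/\psi(L/m)\ge m\ge1$, this proves (a).

For the entropy and $L/m$ large, (2) and Lemma 5(i) allow $\kappa=\frac s2\log\theta-K_s$. Let $L/m\to\infty$ and then $s\to1$ in (13). This gives the upper constant in (c).

*Lower bounds.* Section V of this appendix covers the Hellinger rule, and the other two rules when $u=L/m$ is bounded. For large $u$, use Example 1.

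By (6) with $s=1/a$, a coordinate of eigenvalue $e^{-2a}$ has $c_s\ge a-1-\frac12\log a=u$. By (3), these $m$ coordinates give error at most $e^{-mu}=\varepsilon$.

By Lemma 3 and (5), the first greedy test has type $(0,e^{-2a})$. By (7),
$$\mathbb P_1\big(\ell_1\le-(1+\delta)a\big)=e^{-(2+\delta+o(1))a}.$$
As long as $\ell_t\le-(1+\delta)a$ and a decoy remains, Lemmas 3 and 4 force the rule to choose a decoy. Under class $1$, each decoy has $Z\le0$ with conditional probability
$$\mathbb P\Big(\xi^2\le\frac{\log\lambda}{\lambda-1}\Big)\ge\mathbb P(\xi^2\le1/\lambda)\ge\frac1{3\sqrt\lambda}.$$
If all these events occur up to time $t$, the Bayes decision is wrong. Hence, for $t\le n$,
$$\mathbb E\pi_t\ge\tfrac12\,e^{-(2+\delta+o(1))a}\,(3\sqrt\lambda)^{-t}.$$
Since $a\sim L/m$, for $u$ large we obtain
$$M(\varepsilon^\gamma)\ge\min\Big(L,\ \Big(\gamma-\frac{2+2\delta}m\Big)\frac L{\log(3\sqrt\lambda)}\Big).$$

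Choose $\delta$ so that $\gamma-(2+2\delta)/m>0$ for the least integer $m>2/\gamma$. For the Gini index, $\lambda$ is a constant. For the entropy, $\log(3\sqrt\lambda)\sim\frac12\log u$. This proves (b). Letting $u\to\infty$ and then $\delta\to0$ gives the lower constant in (c). □

## VII. Proof of Theorem 2

### A. Upper bound

We compare the rule with the competitor on doubling time scales, a device familiar from stochastic covering problems [INZ16]. Let $\tau^*$ be the number of tests that the competitor uses on the signal $X$. For $j\ge0$, put
$$\zeta=\frac{1-\gamma}8,\qquad m_j=2^jm,\qquad d_j=\frac{\zeta L}{3m_j}.$$
Along the greedy run, define:

- $\sigma_j$, the first time at which $D_t^*\le d_j$, with $\sigma_{-1}=0$;
- $j_*$, the first $j$ such that $\mathbb P(\tau^*>m_j\mid\mathcal F_{\sigma_j})\le1/4$;
- $\nu$, the first time at which $\pi_t\le\varepsilon$, possibly infinite.

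The times $\sigma_j$ are nondecreasing and at most $N$. By Markov's inequality,

$$\mathbb P(j_*>j)\le4\,\mathbb P(\tau^*>m_j),\tag{14}$$

so $j_*$ is almost surely finite. Since $\{j_*=j\}\in\mathcal F_{\sigma_j}$, the time $\tau=\nu\wedge\sigma_{j_*}$ is a stopping time.

*Error.* Condition on $\mathcal F_{\sigma_j}$, on the event $j_*=j$, and call the likelier class $0$. Under that class, the competitor stops within $m_j$ tests with conditional probability at least $1/2$. So one of two cases occurs.

- Under class $0$, it decides $1$ with conditional probability at least $1/4$. Its conditional error is then at least $1/8$.
- The event $A$ that it decides $0$ within $m_j$ tests has conditional probability at least $1/4$ under class $0$. By Lemma 1, its first $m_j$ observations have conditional divergence at most $(2m_j+1)d_j\le\zeta L$. By (4), $A$ has conditional probability at least $e^{-4\zeta L}/16$ under class $1$.

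In both cases its conditional error is at least $\pi_{\sigma_j}e^{-4\zeta L}/16$. Summing over the disjoint events $j_*=j$ gives
$$\mathbb E\pi_\tau\le\varepsilon+\mathbb E\pi_{\sigma_{j_*}}\le\varepsilon+16\,\varepsilon\,e^{4\zeta L}\le\varepsilon^\gamma.$$

*Duration.* Let $T_j=(\nu\wedge\sigma_j-\sigma_{j-1})_+$, so that $\tau=\sum_{j\le j_*}T_j$. Put
$$h(r)=\frac L{\psi(\log(1+L/r))}\ge r.$$
Before $\sigma_j$, Lemma 5(iii) gives $b_t^*\ge c\log(1+d_j)$. By Lemma 2 and concavity, the selected test then has $b\ge\kappa_j:=cL/h(m_j)$.

Use (12) with $s=1/2$. We have $\Phi_t\le1/2$ always, and $\Phi_t\ge\sqrt{\varepsilon/2}$ before $\nu$. Hence
$$\mathbb P(T_j>i\mid\mathcal F_{\sigma_{j-1}})\le\min\big(1,e^{L/2-i\kappa_j}\big).$$
Summing over $i\ge0$,

$$\mathbb E[T_j\mid\mathcal F_{\sigma_{j-1}}]\le1+\frac{L/2+1}{\kappa_j}\le Kh(m_j).\tag{15}$$

The function $u\mapsto\psi(\log(1+u))$ is concave and vanishes at $0$, so $h(m_j)\le2^jh(m)$. Also $\{j_*\ge j\}\in\mathcal F_{\sigma_{j-1}}$. By (14) and (15),

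$$\mathbb E\tau\le Kh(m)\Big(1+4\sum_{j\ge1}2^j\,\mathbb P(\tau^*>2^{j-1}m)\Big)\le Kh(m)\Big(1+\frac{16\,\mathbb E\tau^*}m\Big).\tag{16}$$

Since $\mathbb E\tau^*\le m$, this proves (a).

### B. Lower bound

By Section V of this appendix, we may assume that $u=L/m$ is large. Use Example 2, and note that $m/4\le k\le(m-1)/2$. All limits below are taken as $u\to\infty$, uniformly in $m\ge3$.

*The fixed schedule.* Observe the $2k$ coordinates of eigenvalues $u^{-4}$ and $u^{12}$. Stop if $|\ell_{2k}|\ge L+1$, and otherwise observe all $n$ decoys. Each decoy has $b\ge1$, so the error is at most $e^{-L-1}+\frac12e^{-n}\le\varepsilon$.

Under either class, one group of $k$ coordinates has a variance that is $\Lambda\in\{u^4,u^{12}\}$ times its variance under the other class. This group contributes $\frac12(\Lambda-1)\chi_k^2-\frac k2\log\Lambda$ to the log-odds of the true class. By Markov's inequality, the other group contributes at least $-L$, except with probability $e^{-L}$.

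Outside that exceptional event, the schedule continues only if
$$\tfrac12(u^4-1)\chi_k^2\le2L+1+6k\log u\le3L\le12ku.$$
This forces $\chi_k^2\le25ku^{-3}$. Now $\mathbb P(\chi_k^2\le kz)\le(ez)^{k/2}$ and $n\le5ku$. The mean number of decoys observed is therefore at most
$$ne^{-L}+5ku\,(25e\,u^{-3})^{k/2}=o(1).$$
So the mean number of tests is at most $2k+1\le m$.

*The greedy rule.* By Lemma 3 and (5), its first test has eigenvalue $u^{12}$. By (7), $\mathbb P_0(\ell_1\le-5\log u)\to1$. Under $\mathbb P_0$, the likelihood ratio $e^{\ell_t}$ is a nonnegative martingale. By the maximal inequality, the event
$$G=\{\ell_t\le-4\log u\text{ for all }t\ge1\}$$
therefore has $\mathbb P_0(G)\to1$.

On $G$ we have $q_t\le e^{-2a}$ for all $t\ge1$. The decoys are then preferred to the eigenvalue $u^{-4}$. This follows from Lemma 4 with $\delta=1$ for the entropy and the Gini index, and from $u^5>u^4$ for the Hellinger rule. By Lemma 3, the first $n$ tests all have eigenvalue $u^{12}$ or $\lambda$.

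Put $t_0=\gamma L/\log\lambda\le n$. By (7), on $G$ and for $t\le t_0$,
$$\ell_t\ge-6k\log u-\tfrac t2\log\lambda\ge-\tfrac34\gamma L.$$
Any stopping time with error at most $\varepsilon^\gamma$ thus satisfies
$$e^{-\gamma L}\ge\mathbb E\pi_\tau=\tfrac12\,\mathbb E_0\min(1,e^{\ell_\tau})\ge\tfrac12\,e^{-3\gamma L/4}\,\mathbb P_0(G,\ \tau\le t_0).$$
Hence $\mathbb P_0(\tau>t_0)\to1$, and
$$\mathbb E\tau\ge\big(\tfrac12-o(1)\big)\frac{\gamma L}{\log\lambda}.$$
For each criterion, $\log\lambda$ is of order $\psi(\log(1+u))$. This proves (b). □

## VIII. Proof of Theorem 3

The lower bound was proved in Section V of this appendix.

*Fixed number of tests.* Inequality (11) does not depend on how the tests before $\sigma$ were selected. With $s=1/2$, the process $\Phi_t$ is a supermartingale. Before $\sigma$, it contracts in the mean by a factor $e^{-\theta}$ at every even time. The proof of (13) gives $M(\varepsilon^\gamma)\le2\lceil\gamma L/\theta\rceil\le Km$.

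*Mean number of tests.* Use the stopping time of Section VII-A. Its error bound and (14) are unchanged. By the summation in (16), it suffices to prove

$$\mathbb E[T_j\mid\mathcal F_{\sigma_{j-1}}]\le Km_j.\tag{17}$$

If $d_j<5$, the tests at even times before $\sigma_j$ have $b\ge c\log(1+d_j)\ge cL/m_j$. The proof of (15), applied to these tests, gives (17).

Suppose now that $d_j\ge5$. The function
$$F(q)=-\log(q+\varepsilon^2)-\log(1-q+\varepsilon^2)$$
is a sum of two convex functions and takes values in $[0,2L]$. Thus $F(q_t)$ is a bounded submartingale.

Consider an odd time $t<\nu\wedge\sigma_j$, with $\varepsilon<q_t\le1/2$. The selected test has $D>d_j$. Under class $0$, its log-likelihood ratio has the form
$$Z=-D+\alpha_1\xi+\alpha_2(\xi^2-1).$$
The last two terms are both nonpositive with probability at least $\mathbb P(\xi\ge1)>1/7$. Class $0$ has posterior probability at least $1/2$. So with conditional probability at least $1/14$, we have $q_{t+1}\le2q_te^{-d_j}$. On that event, since $d_j\le L$,
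$$\rho:=\frac{q_{t+1}+\varepsilon^2}{q_t+\varepsilon^2}\le2e^{-d_j}+\varepsilon\le3e^{-d_j}.$$

We have $\mathbb E[\rho\mid\mathcal F_t]=1$ and $\rho-1-\log\rho\ge0$. Consequently,
$$\mathbb E[F(q_{t+1})-F(q_t)\mid\mathcal F_t]\ge\mathbb E[\rho-1-\log\rho\mid\mathcal F_t]\ge\frac{d_j-1-\log3}{14}\ge\frac{d_j}{28}.$$
By optional stopping, the conditional mean number of odd times counted in $T_j$ is at most $56L/d_j\le Km_j$. The number of even times exceeds the number of odd times by at most one. This proves (17). □

## References

[BFOS84] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone. *Classification and Regression Trees*. Chapman & Hall, 1984.

[BPX14] G. Braun, S. Pokutta, and Y. Xie. Info-Greedy sequential adaptive compressed sensing. arXiv:1407.0731, 2014.

[Che59] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 30:755–770, 1959.

[CHKK15] Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause. Sequential information maximization: when is greedy near-optimal? In *Proc. Conference on Learning Theory*, 2015.

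[DeG62] M. H. DeGroot. Uncertainty, information, and sequential experiments. *Ann. Math. Statist.*, 33:404–419, 1962.

[GJ96] D. Geman and B. Jedynak. An active testing model for tracking roads in satellite images. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 18(1):1–14, 1996.

[GKR10] D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *Advances in Neural Information Processing Systems*, 2010.

[Gri00] R. Gribonval. Active testing in a mixture of two Gaussian classes. IMI Preprint 2000:20, University of South Carolina, 2000.

[Hay09] M. Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inform. Theory*, 55, 2009. arXiv:0804.0686.

[INZ16] S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. *ACM Trans. Algorithms*, 13(1), 2016.

[KM99] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *J. Comput. System Sci.*, 58:109–128, 1999.

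[KS67] T. T. Kadota and L. A. Shepp. On the best finite set of linear observables for discriminating two Gaussian signals. *IEEE Trans. Inform. Theory*, 13:278–284, 1967.

[LCS12] E. Liu, E. K. P. Chong, and L. L. Scharf. Greedy adaptive compression in signal-plus-noise models. arXiv:1202.3913, 2012.

[Li99] C. Li. *Classification by Active Testing with Applications to Imaging and Change Detection*. PhD thesis, University of Massachusetts Amherst, 1999.

[NAV13] S. Nitinawarat, G. Atia, and V. V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Trans. Automatic Control*, 58, 2013. arXiv:1205.0858.

[NJ12] M. Naghshvar and T. Javidi. Extrinsic Jensen–Shannon divergence with application in active hypothesis testing. In *Proc. IEEE International Symposium on Information Theory*, 2012.
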